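# The Minimum Cost to Erase a Hidden Direction from a Random Matrix

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A data matrix can carry a secret direction that its holder does not know. We determine how much the matrix must be changed to erase that direction. The secret is uniform on the unit sphere of $\mathbb R^n$, and the data come from a class of orthogonally invariant sources that contains the Gaussian spiked Wigner and spiked covariance models. The encoder is stochastic and sees only the data, and the cost is the normalized squared Frobenius distance. For every allowed leakage per dimension we give a single-letter formula for the minimum asymptotic cost, and we solve it explicitly at zero leakage per dimension. In the Wigner model, where the secret becomes detectable at signal strength $\theta=1$, erasure at vanishing cost is possible if and only if $\theta\ge2$. In the covariance model it is possible if and only if the spiked population eigenvalue is at least the upper edge of the noise spectrum. Both thresholds stay the same when the unnormalized mutual information must vanish. We also show that erasing the labels of a dense two-community graph of strength $\theta<1$ requires overwriting, asymptotically, at least a fraction $(1-\theta)/2$ of all vertex pairs.

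**Key words:** information erasure, perfect privacy, phase transition, single-letter characterization, spiked random matrix

## 1. Introduction

Stored data often reveal things that were never written into them. A table of similarities between people, for example, reflects the groups to which they belong. The holder may wish to remove such structure while changing the data as little as possible, and may have to do so without knowing what the structure is.

Matsuta and Uyematsu [1] formulated this as information erasure. An encoder observes data $X$, but not a correlated secret $Y$, and overwrites $X$ with an output nearly independent of $Y$. For general sources they expressed the minimum cost as an optimization over sequences of random variables. For memoryless sources and stochastic encoders they found a single-letter formula. It implies that when the rows of $P_{Y|X}$ are linearly independent, nothing is cheaper than overwriting everything with one symbol, however weak the correlation is. Not seeing the secret can thus be very expensive.

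Their single-letter argument needs independent pairs $(X_i,Y_i)$. In high-dimensional data, each coordinate of the secret affects many entries, and the secret can be estimated in part. How well must a secret be visible for it to be erased cheaply?

We answer this question for spiked random matrices. The basic example is $X=\theta YY^{\mathsf T}+W$, where $Y$ is a uniform unit vector and $W$ is Gaussian noise with limiting spectrum $[-2,2]$. The cost is normalized so that writing the zero matrix costs $1$. An encoder that knew $Y$ would subtract the spike and pay only $\theta^2/n$. For an encoder that does not know $Y$ and must leak $o(n)$ nats, we compute the exact limiting cost at every $\theta$. There are three regimes.

- For $\theta<1$ the cost is at least $1-\theta^2$. A faint secret can be erased only by destroying almost all the data.
- For $1\le\theta<2$ the cost is still positive, although the top eigenvector is correlated with $Y$ once $\theta>1$.
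- For $\theta\ge2$ the cost is zero, even if the total leakage must tend to zero.

The reason is that the secret leaks through all the eigenvectors. Its expected squared overlap with a bulk eigenvector of eigenvalue $s$ is about $\rho(s)/n$, for an increasing function $\rho$. Erasure must flatten this profile to $1$. The overlap held by the top eigenvector can be spread over the bulk for free, but that can only raise the profile. Where $\rho>1$, eigenspaces with different eigenvalues must be merged, at a positive cost. Our main theorem shows that no encoder does better than these two operations.

Several earlier studies are related. Exact independence for a single pair of random variables was studied in [2], [3]. Our reduction of the scalar problem to two-point posteriors follows the extreme-point idea of [3]. Memoryless erasure with restricted output laws is treated in [4]. Work on concept erasure includes optimal linear edits [5], limits of perfect erasure [6], and limits of linear edits fitted from labeled or paired samples [7], [8]. Here the encoder has no labels, and both the encoder and the observer are arbitrary.

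The spectral and detection thresholds of spiked matrices are well known [9]–[12]. The profile $\rho$ is also known, from the spherical spin glass [13], spherical integrals [14] and spectral measures [15], and it describes the correlation matrix of the Sherrington–Kirkpatrick model at high temperature [16]. To our knowledge, the erasure cost, its threshold and the encoders that attain it are new.

Section 2 states the results for weak independence, and Section 3 those for strong independence. Section 4 contains the main proofs, and Section 5 concludes. The appendices treat binary secrets and raw samples.

## 2. Minimum Cost under the Weak Independence Criterion

### 2.1 Problem Formulation

Let $\omega$ be the uniform distribution on the unit sphere of $\mathbb R^n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Functions of a symmetric matrix act on its eigenvalues. Logarithms are natural, and the index $n$ is usually omitted.

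**Definition 1.** A *spiked source* is a sequence of pairs $(X,Y)$, where $Y\sim\omega$ and $X$ is a real symmetric $n\times n$ matrix with
$$P_{X|Y}(dx|y)\propto\exp\Big(\frac{n\theta}{2}\,y^{\mathsf T}xy\Big)Q_n(dx).$$
Here $\theta>0$ is fixed and the distribution $Q_n$ is invariant under orthogonal conjugation. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $X$ must satisfy the following.

- (A1) In probability, their empirical distribution tends to a nonrandom distribution $\mu$, and $\lambda_1$ tends to a constant $\lambda_\star$.
- (A2) For some $K$, $\mathrm E[(1+\|X\|^2)\mathbf 1\{\|X\|>K\}]\to0$.

Let $s_-$ and $s_+$ be the endpoints of the support of $\mu$, and let $G(t)=\int\mu(ds)/(t-s)$. Define
$$z=\inf\{t>\lambda_\star:G(t)\le\theta\},\qquad \rho(s)=\frac1{\theta(z-s)},\qquad s_0=z-\frac1\theta .$$
Then $\rho(s_0)=1$. By monotone convergence, $\mu(\{z\})=0$ and $m\triangleq1-\int\rho\,d\mu\ge0$.

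The spectral limits in the next two examples are standard [10], [11], and (A2) follows from Gaussian norm bounds.

**Example 1 (Wigner model).** Let $X=\theta YY^{\mathsf T}+W$, where $W$ is independent of $Y$ and has density proportional to $\exp(-\frac n4\operatorname{tr}W^2)$. Then $\mu$ is the semicircle law on $[-2,2]$, and $G(2)=1$. We have $\lambda_2\to2$, while $\lambda_\star=\theta+1/\theta$ if $\theta>1$ and $\lambda_\star=2$ otherwise. In both cases
$$z=\theta+\frac1\theta,\qquad\rho(s)=\frac1{1+\theta^2-\theta s},\qquad s_0=\theta .$$

**Example 2 (Covariance model).** Let $\beta,\gamma>0$ and $n/N\to\gamma$. Given $Y$, let $A$ have $N$ independent columns with law $\mathcal N(0,\frac\gamma n(I+\beta YY^{\mathsf T}))$, and let $X=AA^{\mathsf T}$. This is a spiked source with $\theta=\beta/(\gamma(1+\beta))$. Here $\mu$ is the Marchenko–Pastur law, $\lambda_2\to s_+=(1+\sqrt\gamma)^2$, and $G(s_+)=1/(\gamma+\sqrt\gamma)$. We have
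$$z=(1+\beta)(1+\gamma/\beta),\qquad s_0=1+\beta,$$
with $\lambda_\star=z$ if $\beta>\sqrt\gamma$ and $\lambda_\star=s_+$ otherwise.

An *encoder* is an arbitrary channel from $X$ to a symmetric matrix $\hat X$, so that $Y-X-\hat X$ is a Markov chain. The cost is $c_n(X,\hat X)=\frac1n\|X-\hat X\|_F^2$. We normalize the leakage by $n$, the length of the secret.

**Definition 2.** For $\epsilon\ge0$, the minimum cost $C(\epsilon)$ is the infimum of $\limsup_n\mathrm E[c_n(X,\hat X)]$ over sequences of encoders with $\limsup_n\frac1nI(Y;\hat X)\le\epsilon$.

### 2.2 Minimum Cost

Let $S\sim\mu$. Let $F(\epsilon)$ be the infimum of $\mathrm E(S-\hat S)^2$ over real random variables $\hat S$ and positive functions $r$ such that
$$\mathrm E[\rho(S)\mid\hat S]\le r(\hat S),\qquad \mathrm E\,r(\hat S)\le1,\qquad-\tfrac12\mathrm E\log r(\hat S)\le\epsilon.\tag{1}$$

**Theorem 1.** For every spiked source and every $\epsilon\ge0$, we have $C(\epsilon)=F(\epsilon)$.

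When $\epsilon=0$, the last two conditions force $r(\hat S)=1$, so (1) reduces to
$$\mathrm E[\rho(S)\mid\hat S]\le1.\tag{2}$$
To solve this case, define the excess $\nu^+=(\rho-1)^+\mu$ and the deficit $\nu^-=(1-\rho)^+\mu$. If $\nu^+$ has total mass $t_0$, then $\nu^-$ has total mass $t_0+m$. For $0<t<t_0$, let
$$a(t)=\sup\{s:\nu^-([s,s_0))\ge t\},\qquad b(t)=\inf\{s:\nu^+((s_0,s])\ge t\}.$$

**Theorem 2.** For every spiked source,
$$C(0)=\theta\int_0^{t_0}\big(b(t)-a(t)\big)\big(z-a(t)\big)\big(z-b(t)\big)\,dt.\tag{3}$$
In particular, $C(0)=0$ if and only if $s_0\ge s_+$.

Thus an optimal encoder moves outward from $s_0$ and merges each eigenvalue $b(t)$ on the right with the eigenvalue $a(t)$ on the left.

**Corollary 1.** In the covariance model, $C(0)=0$ if and only if $1+\beta\ge(1+\sqrt\gamma)^2$. In the Wigner model, $C(0)=0$ if and only if $\theta\ge2$. In the latter model we also have $C(0)\asymp(2-\theta)^{7/2}$ as $\theta\uparrow2$, and $1-\theta^2\le C(0)\le1$ for $\theta<1$.

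*Proof.* The thresholds follow from the values of $s_0$. As $\theta\uparrow2$, the semicircle density near $2$ has order $\sqrt{2-s}$ and $|\rho(s)-1|\asymp|s-\theta|$. Hence $t_0\asymp(2-\theta)^{5/2}$. The integrand in (3) is $O(2-\theta)$, and it has this exact order for $t\ge t_0/2$.

For $\theta<1$ we have $\rho=\sum_{k\ge0}\theta^kU_k$, where $U_0=1$, $U_1=s,\dots$ are the orthonormal polynomials of $\mu$. Thus $\mathrm E\rho(S)=1$ and $\operatorname{Var}\rho(S)=\theta^2/(1-\theta^2)$. Condition (2) must then hold with equality, which gives $\mathrm E[(S-\hat S)(\rho(S)-1)]=\theta$. The Cauchy–Schwarz inequality yields the lower bound, and $\hat S=0$ yields the upper bound. ∎

**Remark 1.** All our encoders for $X$ commute with rotations. Hence $D(P_{\hat X|Y=y}\|P_{\hat X})$ and the expected cost given $Y=y$ do not depend on $y$. Their guarantees therefore hold for *every* prior on the sphere, with the channel $P_{X|Y}$ unchanged. The uniform prior is a worst case.

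Below the detection threshold, the converse extends to binary secrets and to the number of overwritten bits.

**Theorem 3.** Let $0<\theta<1$, let $Y$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $F(0)$ be the value (3) for the Wigner model.

(a) If $X=\theta YY^{\mathsf T}+W$, then $C(0)=F(0)$.

(b) Form a graph by joining each pair $i<j$ independently, with probability $\frac12(1+\theta/\sqrt n)$ if $Y_i=Y_j$ and $\frac12(1-\theta/\sqrt n)$ otherwise. Suppose an encoder sees only this graph and outputs a graph whose mutual information with $Y$ is $o(n)$. Then the expected fraction of pairs it changes is at least
$$\tfrac12\big(1-\sqrt{1-F(0)}\big)-o(1)\ \ge\ \tfrac12(1-\theta)-o(1).$$

For comparison, deleting every edge changes half of the pairs, while an encoder that knows $Y$ needs to change only a fraction $O(n^{-1/2})$.

## 3. Minimum Cost under the Strong Independence Criterion

### 3.1 Problem Formulation

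A leakage of $o(n)$ nats may still reveal an unbounded number of secret bits. Following [1], we also consider the mutual information without normalization.

**Definition 3.** The minimum cost $C^*$ is the infimum of $\limsup_n\mathrm E[c_n(X,\hat X)]$ over sequences of encoders with $I(Y;\hat X)\to0$.

Clearly $C^*\ge C(0)$.

### 3.2 Erasure at Vanishing Cost

For strong independence, flattening the profile is not enough. The fluctuations of the overlaps must also match those of a uniform vector. The next theorem shows when we can arrange both.

**Theorem 4.** Suppose that a spiked source satisfies $s_0\ge s_+$, $G(s_0)<\theta$, and $\lambda_2\to s_+$ in probability. Then $C^*=0$.

**Corollary 2.** In the Wigner model, $C^*=0$ if and only if $\theta\ge2$. In the covariance model, $C^*=0$ if and only if $1+\beta\ge(1+\sqrt\gamma)^2$. The latter threshold also holds, under both criteria, when the encoder overwrites the sample matrix $A$ at cost $\frac1n\|A-\hat A\|_F^2$.

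*Proof.* Necessity follows from Corollary 1. In both models $s_0\ge s_+$ implies $G(s_0)\le G(s_+)<\theta$, so Theorem 4 applies. The statement on $A$ is proved in Appendix B. ∎

Table 1 summarizes the Wigner model.

**Table 1.** Erasure in the Wigner model. Writing the zero matrix costs $1$.

| | Top eigenvector correlated with $Y$ | $C(0)$, given by (3) | $C^*$ |
|---|---|---|---|
| $\theta<1$ | no | at least $1-\theta^2$ | at least $1-\theta^2$ |
| $1<\theta<2$ | yes | positive | positive |
| $\theta\ge2$ | yes | $0$ | $0$ |

## 4. Proofs of Theorems

### 4.1 Fundamental Lemmas

Write $X=U\Lambda U^{\mathsf T}$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $U$ is drawn uniformly from the orthogonal matrices satisfying this identity. By invariance, $\Lambda$ is independent of $Y$. Given $(\Lambda,U)$, the vector $V=U^{\mathsf T}Y$ has $\omega$-density proportional to $\exp(\frac{n\theta}2\sum_i\lambda_iv_i^2)$.

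Call a deterministic sequence of spectra *regular* if $|\lambda_i|\le K$ and the limits in (A1) hold. By passing to almost surely convergent subsequences, a limit that holds along all regular sequences holds in probability for the source.

For positive definite $\Psi$, the direction of an $\mathcal N(0,\Psi)$ vector has $\omega$-density
$$a_\Psi(y)=(\det\Psi)^{-1/2}(y^{\mathsf T}\Psi^{-1}y)^{-n/2}.\tag{4}$$
The first lemma compares $V$ with such a direction, a device taken from the rejection sampler of [17].

**Lemma 1.** Fix a regular sequence and $\eta>0$. For any deterministic sets $J\subseteq\{i:\lambda_i\le z-\eta\}$,
$$\sum_{i\in J}V_i^2-\frac1n\sum_{i\in J}\rho(\lambda_i)\to0\quad\text{in probability}.$$

*Proof.* Choose $z_n>\lambda_1$ so that the numbers $\rho_i=1/(\theta(z_n-\lambda_i))$ have average $1$. The empirical version of $G$ converges to the strictly decreasing function $G$ on $(\lambda_\star,\infty)$, so $z_n\to z$. Hence the $\rho_i$ with $i\in J$ are bounded and uniformly close to $\rho(\lambda_i)$.

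Let $g$ be a standard Gaussian vector and let $\tilde V$ be the direction of $(\sqrt{\rho_i}g_i)_i$. Put $q(v)=\sum_iv_i^2/\rho_i$. The density of $V$ is proportional to $e^{-nq/2}$. By (4), the law of $V$ is therefore that of $\tilde V$ reweighted by
$$\psi=(qe^{1-q})^{n/2}\le1 .$$
Also $q(\tilde V)=|g|^2/\sum_i\rho_ig_i^2$.

Fix a small $\delta>0$. At most $\sqrt n$ indices have $\rho_i>\sqrt n$, and with probability $e^{-O(\sqrt n)}$ they all have $|g_i^2-1|\le\delta$. Over the remaining indices, the sums $\frac1n\sum\rho_i(g_i^2-1)$ and $\frac1n\sum(g_i^2-1)$ are independent of this event and have variance at most $2/\sqrt n$. So $q(\tilde V)=1+O(\delta)$ with probability at least $e^{-O(\sqrt n)}$. As $\delta$ is arbitrary, $\mathrm E\psi(\tilde V)=e^{-o(n)}$.

It follows that an event has vanishing probability for $V$ if $\psi$ is exponentially small on it, or if its probability for $\tilde V$ is exponentially small. The first case gives $q(V)\to1$. The second applies to any fixed deviation of
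$$\frac{\sum_{i\in J}\tilde V_i^2}{q(\tilde V)}=\frac{\sum_{i\in J}\rho_ig_i^2}{|g|^2}$$
from $\frac1n\sum_{i\in J}\rho_i$, by Bernstein's inequality. ∎

Given $\Lambda$, a *block encoder* draws mutually orthogonal projections $\Pi_1,\dots,\Pi_k$ with sum $I$ and fixed ranks $n_j\ge1$, independently of $(Y,U)$. It outputs $\hat X=\sum_j\hat s_jU\Pi_jU^{\mathsf T}$ for some numbers $\hat s_j$. Let $M_j=|\Pi_jV|^2$, and let $\mathrm{Dir}$ be the Dirichlet law with parameters $n_j/2$.

**Lemma 2.** Condition on a spectrum with $|\lambda_i|\le K$. A block encoder satisfies
$$I(Y;\hat X)\le D(P_M\|\mathrm{Dir}),\qquad dP_M/d\,\mathrm{Dir}\le e^{n\theta K}.$$
If $k$ is fixed, $n_j/n\to p_j>0$, and $M_j\to w_j>0$ in probability, then
$$\limsup_n\frac1nD(P_M\|\mathrm{Dir})\le\frac12\sum_jp_j\log\frac{p_j}{w_j}.$$

*Proof.* Let $\mathcal P=(U\Pi_jU^{\mathsf T})_j$, which determines $\hat X$. The density of $Y$ given $X$ is at most $e^{n\theta K}$, and its logarithm is $n\theta K$-Lipschitz. The density of $Y$ given $\mathcal P$ is an average of such densities and has the same two properties.

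The law of $(Y,\mathcal P)$ is invariant under simultaneous rotations, whose orbits are indexed by $M$. Hence this density has the form $\Phi(M)$. Since $M\sim\mathrm{Dir}$ under $\omega$, we get $\Phi=dP_M/d\,\mathrm{Dir}$ and $I(Y;\mathcal P)=\mathrm E\log\Phi(M)$. This proves the first two claims.

Let $B$ be the set of probability vectors $u$ with $|\sqrt u-\sqrt w|\le\delta$, taking roots coordinatewise. The Lipschitz bound and $\int\Phi\,d\,\mathrm{Dir}=1$ give $\Phi\le e^{2n\theta K\delta}/\mathrm{Dir}(B)$ on $B$. Stirling's formula gives
$$\liminf_n\frac1n\log\mathrm{Dir}(B)\ge-\frac12\sum_jp_j\log\frac{p_j}{w_j}.$$
The event $M\notin B$ contributes at most $o(n)$ to $\mathrm E\log\Phi(M)$. Let $\delta\downarrow0$. ∎

### 4.2 Direct Part of Theorem 1

Take $(\hat S,r)$ satisfying (1) with finite cost. Quantize $\hat S$ to values $\hat s_1,\dots,\hat s_k$ with probabilities $p_j>0$, changing the cost arbitrarily little. Replace $r$ by its conditional mean, and add a constant so that $\mathrm Er=1$. By Jensen's inequality, (1) still holds.

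Let $\nu_j=\Pr\{S\in\cdot\,,\hat S=\hat s_j\}$ and $w_j=p_jr(\hat s_j)$. By (1), there is a probability vector $\alpha$ with
$$w_j=\int\rho\,d\nu_j+m\alpha_j,\qquad\text{and}\qquad\frac12\sum_jp_j\log\frac{p_j}{w_j}\le\epsilon .$$
For small $\eta>0$, let $\mu_j$ be the restriction of $(1-\eta)\nu_j$ to $(-\infty,z-2\eta]$, and let $\mu_0=\mu-\sum_{j\ge1}\mu_j$. The mass of $\mu_0$ is positive and tends to $0$ with $\eta$.

Split the $n$-quantiles of $\mu$ into groups whose counting measures, divided by $n$, tend to $\mu_0,\dots,\mu_k$. Give each eigenvalue the group of the corresponding quantile, except that eigenvalues above $z-\eta$ go to group $0$. Along a regular sequence, the resulting index sets satisfy $\frac1n\sum_{i\in J_j}\delta_{\lambda_i}\to\mu_j$.

Split $\mathbb R^{J_0}$ into $k$ uniformly random orthogonal subspaces whose relative dimensions tend to $\alpha_1,\dots,\alpha_k$. Let $\Pi_j$ project onto the sum of $\mathbb R^{J_j}$ and the $j$th subspace. That subspace receives a fraction $\alpha_j+o(1)$, in probability, of the squared length of any given vector in $\mathbb R^{J_0}$. By Lemma 1,
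$$M_j\to\int\rho\,d\mu_j+\alpha_j\Big(1-\sum_{l\ge1}\int\rho\,d\mu_l\Big),\qquad\frac{n_j}n\to\mu_j(\mathbb R)+\alpha_j\mu_0(\mathbb R).$$
As $\eta\downarrow0$, these limits tend to $w_j$ and $p_j$. By Lemma 2, the limiting leakage per dimension then exceeds $\epsilon$ by arbitrarily little. The limiting cost is at most
$$\mathrm E(S-\hat S)^2+\mu_0(\mathbb R)\big(K+\max_j|\hat s_j|\big)^2 .$$

For the actual source, use this encoder when $\|X\|\le K$ and output $0$ otherwise. Since $\Lambda$ is independent of $Y$, we have $I(Y;\hat X)\le I(Y;\hat X|\Lambda)$. Bounded convergence and (A2) give the same bounds on average. A diagonal argument yields $C(\epsilon)\le F(\epsilon)$. ∎

### 4.3 Converse Part of Theorem 1

Consider any encoders with bounded expected cost and $\limsup\frac1nI(Y;\hat X)\le\epsilon$. Let $u_i$ be the columns of $U$, and let $\sigma_i=n\mathrm E[V_i^2|\Lambda]$. By sign symmetry,
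$$n\mathrm E[YY^{\mathsf T}|X]=\sum_i\sigma_iu_iu_i^{\mathsf T}.$$
Write $\hat X=\sum_j\hat\lambda_j\hat u_j\hat u_j^{\mathsf T}$. Draw $(i,j)$ with probability $(u_i^{\mathsf T}\hat u_j)^2/n$, and set $(S_n,T_n,\hat S_n)=(\lambda_i,\sigma_i,\hat\lambda_j)$. Both $i$ and $j$ are uniform. Expanding traces and using the Markov chain, we get, for every $f\ge0$,
$$\mathrm E\,c_n(X,\hat X)=\mathrm E(S_n-\hat S_n)^2,\qquad\mathrm E[Y^{\mathsf T}f(\hat X)Y]=\mathrm E[T_nf(\hat S_n)].\tag{5}$$

Let $R_n=r_n(\hat S_n)=\mathrm E[T_n|\hat S_n]$, so that $\mathrm ER_n=1$. For $\delta>0$, put $\Psi=r_n(\hat X)+\delta I$. By (5), $\mathrm E[Y^{\mathsf T}\Psi^{-1}Y]\le1$. Since $a_\Psi$ is a density determined by $\hat X$, the nonnegativity of divergence and Jensen's inequality give
$$I(Y;\hat X)\ge\mathrm E\log a_\Psi(Y)\ge-\frac n2\mathrm E\log(R_n+\delta).\tag{6}$$

Apply Lemma 1 separately to the indices where $\sigma_i>\rho(\lambda_i)$ and to the others, and take expectations. This gives
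$$\frac1n\sum_{i:\lambda_i\le z-\eta}|\sigma_i-\rho(\lambda_i)|\to0$$
along regular sequences. Since $\mu(\{z\})=0$, the pair $(S_n,T_n)$ converges in law to $(S,\rho(S))$. By tightness, $(S_n,T_n,\hat S_n,R_n)$ converges along a subsequence to some $(S,\rho(S),\hat S,R)$.

For continuous $f\ge0$ with compact support, $\mathrm E[T_nf(\hat S_n,R_n)]=\mathrm E[R_nf(\hat S_n,R_n)]$. Fatou's lemma then gives $\mathrm E[\rho(S)|\hat S,R]\le R$, and it also gives $\mathrm ER\le1$. The variables $\log(R_n+\delta)$ are uniformly integrable. Letting $n\to\infty$ and then $\delta\downarrow0$ in (6), we get $-\frac12\mathrm E\log R\le\epsilon$.

Therefore $r(\hat S)=\mathrm E[R|\hat S]$ satisfies (1). By (5) and Fatou's lemma, the upper limit of the cost is at least $\mathrm E(S-\hat S)^2\ge F(\epsilon)$. ∎

### 4.4 Proof of Theorem 2

For $a<s_0<b<z$, define the measure
$$\pi_{ab}=\frac{\delta_a}{1-\rho(a)}+\frac{\delta_b}{\rho(b)-1}.$$
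It satisfies $\int(\rho-1)\,d\pi_{ab}=0$, and
$$\kappa(a,b)\triangleq\min_x\int(s-x)^2\pi_{ab}(ds)=\frac{(b-a)^2}{\rho(b)-\rho(a)}=\theta(b-a)(z-a)(z-b).$$
The measure $\int_0^{t_0}\pi_{a(t)b(t)}dt$ is at most $\mu$, with equality on $(s_0,\infty)$. Send each pair to its barycenter and leave the rest of $\mu$ unchanged. This satisfies (2) and has cost (3).

Conversely, let $\hat S$ satisfy (2), and let $\mu_x$ be the law of $S$ given $\hat S=x$. Define its excess and deficit $\nu_x^\pm$ as before, and put $\Xi_x=\nu_x^-\otimes\nu_x^+/\nu_x^-(\mathbb R)$, with $0/0=0$. By (2), $\nu_x^+(\mathbb R)\le\nu_x^-(\mathbb R)$, so $\int\pi_{ab}\,d\Xi_x\le\mu_x$. Hence
$$\mathrm E(S-\hat S)^2\ge\int\kappa\,d\Xi,\qquad\Xi=\mathrm E\,\Xi_{\hat S}.$$
The second marginal of $\Xi$ is $\nu^+$, and the first is at most $\nu^-$.

We have $\partial_a\partial_b\kappa=2\theta(b-a)>0$. For a function with nonnegative mixed derivative, the integral with given marginals is smallest when the variables are oppositely ordered [18]. In that arrangement, $b(t)$ is paired with a point no larger than $a(t)$. Since $\partial_a\kappa=-\theta(z-b)(z+b-2a)<0$, the integral is at least (3).

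Finally, (3) is positive exactly when $t_0>0$, that is, when $s_0<s_+$. ∎

### 4.5 Proof of Theorem 4

If $\mu$ is a point mass, a constant output suffices, so assume it is not. The hypotheses give $z>s_+$ and $G(z)<\theta$, hence $z=\lambda_\star$. Put $\bar\rho=1-\rho$. Then
$$\int\bar\rho\,d\mu=m>0,\qquad\int\frac{d\mu}{\bar\rho}=1+\frac{G(s_0)}\theta<2.\tag{7}$$
Cover the support of $\mu$ by $k\ge2$ disjoint short intervals of positive mass with $\mu$-null endpoints. Let $\mu_j$ be the restriction of $\mu$ to the $j$th interval, and choose $\hat s_j$ in that interval. We construct a block encoder for which $M$ has asymptotically the Dirichlet law.

*Step 1: A variance inequality.* Let $\rho_-=\rho(s_-)$ and $d=1-\rho_-$, so that $\bar\rho\le d$ on the support. View $f\in\mathbb R^k$ as a step function, and put $h=f-\frac1m\int f\bar\rho\,d\mu$. Define
$$\mathcal Q_0(f)=2\operatorname{Var}_\mu f,\qquad\mathcal Q_1(f)=\int h^2(2\rho^2+4\rho_-\bar\rho)\,d\mu .$$
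Both are covariance forms on the hyperplane $\mathcal H$ of vectors with sum zero. We claim that $\mathcal Q_1\le\mathcal Q_0$.

Since $1-\rho^2-2\rho_-\bar\rho=\bar\rho(1+\rho-2\rho_-)\ge d\bar\rho$, we have
$$\tfrac12(\mathcal Q_0-\mathcal Q_1)(f)\ge d\int h^2\bar\rho\,d\mu-\Big(\int h\,d\mu\Big)^2 .$$
As $\int h\bar\rho\,d\mu=0$, the Cauchy–Schwarz inequality and (7) give
$$\Big(\int h\,d\mu\Big)^2\le\int h^2\bar\rho\,d\mu\int\frac{(1-\bar\rho/d)^2}{\bar\rho}\,d\mu\le\Big(2-\frac1d\Big)\int h^2\bar\rho\,d\mu,$$
where we used $(1-\bar\rho/d)^2\le1-\bar\rho/d$. The claim follows from $2-1/d\le d$.

Let $\zeta$ be a centered Gaussian vector in $\mathcal H$ with covariance $\mathcal Q_0-\mathcal Q_1$, drawn by the encoder.

*Step 2: The encoder.* Fix a regular sequence with $\lambda_2\to s_+$. For $i\ge2$, now put $\rho_i=1/(\theta(\lambda_1-\lambda_i))$. These numbers are bounded away from $0$ and $\infty$, and they are uniformly close to $\rho(\lambda_i)$.

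Let $J_0$ consist of the index $1$ and the $k-1$ other indices whose eigenvalues are closest to $s_-$. Those eigenvalues tend to $s_-$. Split the remaining indices into sets $J_j$ with $\frac1n\sum_{i\in J_j}\delta_{\lambda_i}\to\mu_j$. Define
$$n_j=|J_j|+1,\quad b_j=\frac1n\sum_{i\in J_j}\rho_i,\quad m_n=1-\sum_jb_j,\quad\alpha_j=\frac{n_j/n-b_j+\zeta_j/\sqrt n}{m_n}.$$
Let $\alpha^0$ be the value of $\alpha$ at $\zeta=0$. The encoder uses $\alpha^0$ in place of $\alpha$ when $|\zeta|>\log n$. Then $\sum_j\alpha_j=1$ and $\alpha_j\to\frac1m\int\bar\rho\,d\mu_j>0$.

Complete the column $\sqrt\alpha$ to an orthogonal $k\times k$ matrix $(\sqrt\alpha\ \ O_\alpha)$, smoothly in $\alpha$ near its limit. Regard the rows as vectors in $\mathbb R^{J_0}$, with the first coordinate at index $1$. Let $\Pi_j$ project onto the sum of $\mathbb R^{J_j}$ and the span of the $j$th row. The cost tends to $\sum_j\int(s-\hat s_j)^2d\mu_j$, which is as small as we wish. It remains to show that $D(P_M\|\mathrm{Dir})\to0$.

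*Step 3: Gaussian approximation.* By symmetry we may condition on $V_1>0$. Let $P'$ be the law under which $\zeta$ and the variables $V_i\sim\mathcal N(0,\rho_i/n)$, $i\ge2$, are independent. Put $T=\sum_{i\ge2}V_i^2$. In these coordinates on the hemisphere, the true law $P$ satisfies
$$dP/dP'\propto(1-T)^{-1/2}\mathbf 1\{T<1\}.$$
Define
$$e_j=\sqrt n\Big(\sum_{i\in J_j}V_i^2-b_j\Big),\qquad x=\sqrt n\,(V_i)_{i\in J_0\setminus\{1\}},$$
and let $\mathcal G$ be the event that $|\zeta|$, $|e|$ and $|x|$ are all at most $\log n$.

By Bernstein's inequality, $P'(\mathcal G^c)\le e^{-c\log^2n}$ for some $c>0$. Under $P'$, the density of $T$ is $O(n)$, because this already holds for the sum of two of its terms. Hence $\mathrm E'[(1-T)^{-3/4};T<1]=O(n)$. The normalizing constant of $dP/dP'$ is at least $P'\{T<1\}\to1$, so Hölder's inequality gives $P(\mathcal G^c)=o(1/n)$. On $\mathcal G$ we have $1-T=m+o(1)$, and so $dP/dP'=1+o(1)$ uniformly there.

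By construction,
$$M_j=b_j+\frac{e_j}{\sqrt n}+\Big(\sqrt{\alpha_j}\,V_1+\frac{(O_\alpha x)_j}{\sqrt n}\Big)^2,\qquad V_1^2=m_n-\frac{\sum_le_l}{\sqrt n}-\frac{|x|^2}n .$$
Let $Z_j=\sqrt n(M_j-n_j/n)$, and define
$$Z'=\zeta+e-\alpha^0\sum_le_l+L_nx,\qquad L_n=2\sqrt{m_n}\operatorname{diag}(\sqrt{\alpha^0})\,O_{\alpha^0}.$$
Expanding the square shows that on $\mathcal G$, both $Z-Z'$ and its derivative in $x$ are $O(n^{-1/2}\log^2n)$. The maps $L_n$ converge to an isomorphism from $\mathbb R^{k-1}$ onto $\mathcal H$.

Under $P'$, the vectors $\zeta$, $e$ and $x$ are independent. The $e_j$ are independent and asymptotically normal with variances $2\int\rho^2d\mu_j$, and $x$ is Gaussian with covariance tending to $\rho_-I$. In $f^{\mathsf T}Z'$, the terms in $e$ thus contribute limiting variance $2\int h^2\rho^2d\mu$, and the term in $x$ contributes $4\rho_-\int h^2\bar\rho\,d\mu$. These add up to $\mathcal Q_1(f)$. Therefore $Z'$ is asymptotically normal with covariance $\mathcal Q_0$, and its fourth moments are bounded.

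Let $\phi$ be the limiting density on $\mathcal H$. Because $Z'$ contains the independent nondegenerate Gaussian term $L_nx$, its densities $g_n$ are uniformly bounded and tend to $\phi$ pointwise.

*Step 4: Convergence of the divergence.* Fix $(\zeta,e)$ with norms at most $\log n$. On the ball $|x|\le\log n$, the map $x\mapsto Z$ is injective, and its Jacobian is $1+o(1)$ times that of $L_n$. Its inverse differs from the inverse of $x\mapsto Z'$ by $O(n^{-1/2}\log^2n)$. This changes the Gaussian density of $x$ by a factor $1+o(1)$. Consequently, the density of $Z$ under $P(\cdot|\mathcal G)$ is at most $(1+o(1))g_n$, and it is supported in a ball of radius $O(\log n)$.

On that ball, Stirling's formula shows that the density of $Z$ under $\mathrm{Dir}$ is $(1+o(1))\phi_n$, where $\phi_n$ is a centered Gaussian density whose covariance tends to $\mathcal Q_0$. Hence
$$D(P_{M|\mathcal G}\|\mathrm{Dir})\le o(1)+(1+o(1))\int g_n\log^+\frac{g_n}{\phi_n}\to0 .$$
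Here we used pointwise convergence, the bound $\log^+(g_n/\phi_n)(u)=O(1+|u|^2)$, and the bounded fourth moments.

By Lemma 2, $D(P_{M|\mathcal G^c}\|\mathrm{Dir})\le n\theta K-\log P(\mathcal G^c)$. Since $P(\mathcal G^c)=o(1/n)$, convexity gives $D(P_M\|\mathrm{Dir})\to0$.

For the actual source, there are therefore numbers $\eta_n\to0$ such that, with probability tending to $1$, we have $\|X\|\le K$, the encoder is defined, and its leakage given $\Lambda$ is at most $\eta_n$. On all other spectra, output $0$. Then $I(Y;\hat X)\le I(Y;\hat X|\Lambda)\le\eta_n$, and the extra cost vanishes by (A2). Shrinking the intervals gives $C^*=0$. ∎

## 5. Conclusion

For spiked sources with squared Frobenius cost, the minimum cost of erasure under weak independence is a scalar problem on the limiting spectrum, and at zero leakage per dimension it is an explicit integral. In the Wigner and covariance models, erasure becomes free at a sharp threshold strictly above the detection threshold, under both independence criteria.

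We have not determined the value of $C^*$ below the threshold, or the exact positive cost for raw samples and for graphs. For binary secrets in the Wigner model with $1\le\theta<2$, formula (3) is proved only as an upper bound.

## Appendix A: Proof of Theorem 3

The upper bound in (a) follows from Remark 1. For (b), represent the graph by a matrix $X$ with zero diagonal and entries $\pm n^{-1/2}$, positive on edges. We prove the lower bound for both models together. In both, the spectral distribution tends to the semicircle law. Extend $\rho$ from $[-2,2]$ to a bounded continuous function.

Let $\Sigma=n\mathrm E[YY^{\mathsf T}|X]$. We first show that
$$\Delta\triangleq\tfrac1n\|\Sigma-\rho(X)\|_F^2\to0\quad\text{in probability}.\tag{8}$$
A stronger statement for Gaussian noise without a planted signal is proved in [16].

Let $Q$ be the law of $X$ at $\theta=0$. Put $L_y=dP_{X|Y=y}/dQ$, and let $L$ be its average over the prior. Let $Y,Y'$ be independent draws from the prior, and let $Z=\sqrt n\,Y^{\mathsf T}Y'$. Then
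$$\mathrm E_Q[L^2\Delta]=\mathrm E_{Y,Y'}\mathrm E_Q\Big[L_YL_{Y'}\Big(Z^2-Y^{\mathsf T}\rho(X)Y-Y'^{\mathsf T}\rho(X)Y'+\tfrac1n\operatorname{tr}\rho(X)^2\Big)\Big].$$
In the Gaussian model, $\mathrm E_Q[L_YL_{Y'}]=e^{\theta^2Z^2/2}$. In the graph model, uniformly in $Y$ and $Y'$,
$$\mathrm E_Q[L_YL_{Y'}]=\prod_{i<j}(1+n\theta^2Y_iY_jY_i'Y_j')=(1+o(1))\,e^{-\theta^2/2-\theta^4/4}\,e^{\theta^2Z^2/2}.$$

Under the probability law proportional to $L_YL_{Y'}Q$, the entries of $X$ on and above the diagonal are independent. Up to an error of operator norm $o(1)$,
$$X=\theta(YY^{\mathsf T}+Y'Y'^{\mathsf T})+W',$$
where $W'$ has independent centered entries with variances $(1+\delta_{ij})/n$, uniformly sub-Gaussian on that scale. This is exact in the Gaussian model. In the graph model, the off-diagonal means and variances are off by $O(n^{-2})$, and a Gaussian diagonal may be added.

For such $W'$, the isotropic semicircle law [19] implies that $v^{\mathsf T}(w-W')^{-1}v'-G(w)v^{\mathsf T}v'\to0$ in probability, for fixed nonreal $w$ and deterministic unit vectors $v,v'$. When $Z$ is bounded, $Y^{\mathsf T}Y'\to0$, and the Woodbury identity gives
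$$Y^{\mathsf T}(w-X)^{-1}Y\to\frac{G(w)}{1-\theta G(w)}=\int\frac{\rho(s)\,\mu(ds)}{w-s}.$$
Thus $Y^{\mathsf T}\rho(X)Y$, $Y'^{\mathsf T}\rho(X)Y'$ and $\frac1n\operatorname{tr}\rho(X)^2$ all tend to $\int\rho^2d\mu=1/(1-\theta^2)$.

Now $Z$ tends in law to a standard normal variable $g$, and Hoeffding's inequality gives uniform integrability because $\theta<1$. So $\mathrm E_Q[L^2\Delta]$ tends to a constant multiple of
$$\mathrm E\Big[e^{\theta^2g^2/2}\Big(g^2-\frac1{1-\theta^2}\Big)\Big]=0 .$$
Splitting according to whether $L<\delta$ gives $\Pr\{\Delta>\eta\}\le\delta+\mathrm E_Q[L^2\Delta]/(\delta\eta)$, which proves (8).

Next suppose that $I(Y;\hat X)=o(n)$ and the expected cost is bounded. Define $(S_n,\hat S_n)$ as in Section 4.3, and let $(S,\hat S)$ be any subsequential limit. For continuous $0\le f\le1$, (8) and $\operatorname{tr}\Sigma=n$ give
$$\mathrm E[Y^{\mathsf T}f(\hat X)Y]=\mathrm E[\rho(S_n)f(\hat S_n)]+o(1).$$
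For a fixed matrix $0\preceq B\preceq I$ and $0<t<\frac12$, Gaussian linearization and $\cosh u\le e^{u^2/2}$ give $\mathrm E\,e^{tnY^{\mathsf T}BY}\le\det(I-2tB)^{-1/2}$. By the Donsker–Varadhan inequality,
$$t\,\mathrm E[Y^{\mathsf T}f(\hat X)Y]\le\tfrac1nI(Y;\hat X)-\tfrac12\mathrm E\log\big(1-2tf(\hat S_n)\big).$$
Let $n\to\infty$, divide by $t$, and let $t\downarrow0$. We obtain $\mathrm E[\rho(S)f(\hat S)]\le\mathrm Ef(\hat S)$, which is (2). Therefore $\liminf\mathrm E\,c_n(X,\hat X)\ge F(0)$, proving (a).

For (b), take a subsequence along which the expected fraction of changed pairs tends to $p$. Applying the bound to the output $t\hat X$ gives $1-2t(1-2p)+t^2\ge F(0)$. With $t=1-2p$, this becomes $(1-2p)^2\le1-F(0)$. By Corollary 1, the right side is at most $\theta^2$. ∎

## Appendix B: Erasure of the Sample Matrix

We show that an encoder of vanishing cost for $A$ gives one for $X=AA^{\mathsf T}$, and conversely, without increasing the leakage.

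Given $\hat A$, output $\hat X=\min(\hat A\hat A^{\mathsf T},K)$. By the trace expansion used in (5), a Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm. Apply $t\mapsto\min(t^2,K)$ to $\left(\begin{smallmatrix}0&A\\A^{\mathsf T}&0\end{smallmatrix}\right)$ and to its counterpart for $\hat A$. This gives $\|\hat X-\min(X,K)\|_F=O(\|\hat A-A\|_F)$, and (A2) controls the truncation of $X$.

Conversely, given $\hat X$, replace it by a nearest positive semidefinite matrix of rank at most $N$. This at most doubles its distance from $X$. Choose an $n\times N$ matrix $A_0$, as a function of $X$, with $A_0A_0^{\mathsf T}=X$. Draw $O$ uniformly from the orthogonal matrices with $A=A_0O$. Since the law of $A$ given $Y$ is invariant under right rotations, $O$ is Haar distributed and independent of $(Y,X,\hat X)$.

Let $\hat A_0$ be a nearest matrix to $A_0$ with $\hat A_0\hat A_0^{\mathsf T}=\hat X$, and output $\hat A=\hat A_0O$. Its law given $(Y,X,\hat X)$ depends only on $\hat X$, so $I(Y;\hat A)\le I(Y;\hat X)$. With $\|\cdot\|_1$ denoting the trace norm,
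$$\|A-\hat A\|_F^2=\operatorname{tr}X+\operatorname{tr}\hat X-2\|X^{1/2}\hat X^{1/2}\|_1\le\|X^{1/2}-\hat X^{1/2}\|_F^2\le\|X-\hat X\|_1,$$
where the last step is the Powers–Størmer inequality [20]. The right side is at most $\sqrt n\,\|X-\hat X\|_F$, whose expectation is $o(n)$. ∎
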